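# An Asymptotically Sharp Nonsymmetry Threshold for the Derivative-Free Liu–Storey Iteration with Secant Steps

Claude

*Autonomous unpublished manuscript*

The derivative-free Liu–Storey method of Su and Li begins each line search with a secant step. We determine how much nonsymmetry the iteration tolerates on linear systems when all these steps are taken. Suppose that the symmetric part of the matrix has smallest eigenvalue $\mu>0$ and condition number at most $\kappa$, and that the skew-symmetric part has norm at most $s\mu$. The threshold in $s$ for linear convergence from every initial point is $2/\sqrt\kappa+O(1/\kappa)$ as $\kappa\to\infty$. For $0<s\le 2\sqrt\kappa/(\kappa+13)$, the worst convergence factor is $1-4/\kappa+2s/\sqrt\kappa+O(\kappa^{-3/2})$. The extremal examples have three unknowns and use the standard first direction at specially chosen initial points. If the line search tolerances decay slowly enough and the step safeguards are wide enough, the upper bound also holds locally for the full method on nonlinear systems.

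## 1. Introduction

We are concerned with the system of equations
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and only values of $F$ are available. Spectral residual methods [2, 3] solve (1) by a nonmonotone search along $\pm F(x_k)$. Grapiglia and Chorobura [4] analyzed the complexity of such methods and gave two variants that need $O(|\log\epsilon|)$ evaluations to reach accuracy $\epsilon$ when $F$ is strongly monotone.

Su and Li [1] replaced the residual by a modified Liu–Storey direction [5, 6]. Their method, called DF-MLS, converges globally for strictly monotone mappings with bounded level sets. Their theory allows a nonsymmetric Jacobian and gives no rate. Their experiments, however, concern only gradient systems. The trial step in these experiments is a secant step, which reproduces the conjugate gradient method [7] on symmetric positive definite linear systems. This suggests the following question: *how nonsymmetric may the Jacobian be before this direction and this step cease to work together?*

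Several related questions have been studied. For symmetric matrices, Crowder and Wolfe [8] and Powell [9] showed that a nonstandard first direction can replace finite termination by linear convergence. Das Gupta et al. [10] obtained worst-case bounds for nonlinear conjugate gradient methods on strongly convex functions. Flexible conjugate gradient methods [11–13] allow a variable or nonsymmetric preconditioner. Their system matrix is symmetric, so that each step still minimizes an energy.

For nonsymmetric matrices with positive definite symmetric part, truncated minimal residual methods always converge [14]. Semi-conjugate direction methods [15] impose $d_j^TAd_k=0$ for $j<k$. Momentum methods with tuned constant coefficients remain accelerated under small imaginary perturbations of the spectrum [16]. These results do not cover the Liu–Storey iteration. Its steps minimize neither the energy nor the residual, its coefficients depend on the iterates, and it imposes the transposed relation $d_{k+1}^TAd_k=0$. We know of no earlier threshold for it.

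To state our answer, write $A=H+S$ with $H$ symmetric and $S$ skew-symmetric. Let $\mathcal A(\kappa,s)$ be the set of real square matrices, of any order, such that
$$\mu:=\lambda_{\min}(H)>0,\qquad \lambda_{\max}(H)\le\kappa\mu,\qquad \|S\|\le s\mu .$$
Apply DF-MLS to $F(x)=A(x-x^*)$ in exact arithmetic, taking every secant step. Let $R(\kappa,s)$ be the supremum of $\limsup_k\|F(x_k)\|^{1/k}$ over all $A\in\mathcal A(\kappa,s)$ and all $x_0$, and put
$$s_*(\kappa)=\sup\{s:\ R(\kappa,s)<1\}.$$
We prove that, as $\kappa\to\infty$,
$$s_*(\kappa)=\frac{2}{\sqrt\kappa}+O(\kappa^{-1}),\qquad R(\kappa,s)=1-\frac4\kappa+\frac{2s}{\sqrt\kappa}+O(\kappa^{-3/2}).\tag{2}$$
The second formula holds uniformly for $0<s\le2\sqrt\kappa/(\kappa+13)$. We also show that $s_*(1)=1/\sqrt3$.

Finite termination gives $R(\kappa,0)=0$. Hence an arbitrarily small skew part destroys the acceleration in the worst case. Divergence becomes possible when $\|S\|/\|H\|$ is about $2\kappa^{-3/2}$. By contrast, the same step rule along the plain residual converges for every $s<1$ and every $\kappa$. These facts are consistent with [1]: above the threshold, it is the line search that prevents divergence.

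Section 2 recalls the algorithm. Section 3 proves the upper bounds, and Section 4 proves that they are asymptotically sharp. Norms are Euclidean, and $J$ denotes the Jacobian of $F$. If a run reaches a solution, all later residuals are taken to be zero.

## 2. Algorithm

Put $f=\frac12\|F\|^2$, $F_k=F(x_k)$, and $y_{k-1}=F_k-F_{k-1}$. The method of [1], with the trial step of [1, equation (55)], is as follows.

**Algorithm 1 (DF-MLS).**

*Step 0.* Choose $x_0$, $t>1/4$, $\varepsilon,\lambda_1,\lambda_2>0$, $0<\rho<1$, $0<\tau_{\min}<\tau_{\max}<1$, $0<\alpha_{\min}<\alpha_{\max}$, and a positive summable sequence $\{\eta_k\}$. Set $k=0$, $C_0=f(x_0)$, and $Q_0=1$.

*Step 1.* Stop if $F_k=0$. Otherwise set $d_0=-F_0$ or, for $k\ge1$,
$$d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=-\frac{F_k^Ty_{k-1}}{F_{k-1}^Td_{k-1}}-t\,\frac{\|y_{k-1}\|^2F_k^Td_{k-1}}{(F_{k-1}^Td_{k-1})^2}.\tag{3}$$

*Step 2.* Compute the secant step
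$$\sigma_k=\frac{-F_k^Td_k}{d_k^Tz_k},\qquad z_k=\frac{F(x_k+\varepsilon d_k)-F_k}{\varepsilon},\tag{4}$$
and let $\alpha$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\sigma_k$.

*Step 3.* Let $x_{k+1}$ be the first of the points $x_k+\alpha d_k$, $x_k-\alpha d_k$ that satisfies
$$f(x_{k+1})\le C_k+\eta_k-\lambda_1\alpha^2\|d_k\|^4-\lambda_2\alpha^2f(x_k).\tag{5}$$
If neither does, replace $\alpha$ by $\rho\alpha$ and repeat this step.

*Step 4.* Choose $\tau_k\in[\tau_{\min},\tau_{\max}]$ and set
$$Q_{k+1}=\tau_kQ_k+1,\qquad Q_{k+1}C_{k+1}=\tau_kQ_k(C_k+\eta_k)+f(x_{k+1}).\tag{6}$$
Increase $k$ by one and return to Step 1.

We use two facts from [1]. First, whenever $F_{k-1}^Td_{k-1}\ne0$, formula (3) gives
$$-F_k^Td_k\ge c_0\|F_k\|^2,\qquad c_0=1-\frac1{4t},\tag{7}$$
whatever the preceding step length was [1, equation (15)]. Second, by [1, Lemma 1],
$$f(x_k)\le C_k\le f(x_0)+\sum_j\eta_j .\tag{8}$$

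Now let $F(x)=A(x-x^*)$ with $H$ positive definite, and suppose that $x_{k+1}=x_k+\sigma_kd_k$ for all $k$. Put $r_k=-F_k$. Since $z_k=Ad_k$, we have $r_{k+1}^Td_k=0$. The term containing $t$ therefore vanishes, and the iteration becomes
$$\begin{aligned}
\alpha_k&=\frac{r_k^Td_k}{d_k^TAd_k}, & r_{k+1}&=r_k-\alpha_kAd_k,\\
\beta_{k+1}&=-\frac{r_{k+1}^TAd_k}{d_k^TAd_k}, & d_{k+1}&=r_{k+1}+\beta_{k+1}d_k .
\end{aligned}\tag{9}$$
Its coefficients are characterized by
$$r_{k+1}^Td_k=0,\qquad d_{k+1}^TAd_k=0.\tag{10}$$
With $d_0=r_0$, the Polak–Ribière–Polyak and Hestenes–Stiefel formulas also lead to (9), so our results on linear systems apply to them as well.

We call a pair $(r,d)$ *admissible* if
$$r\ne0,\qquad r^Td=\|r\|^2,\qquad d^TAr=d^TAd.\tag{11}$$
The standard start $d_0=r_0\neq0$ is admissible. We measure progress by
$$E_k=e_k^THe_k=e_k^Tr_k,\qquad e_k=A^{-1}r_k .$$

**Lemma 1.** *Suppose that $H$ is positive definite and $d_k\ne0$. Then (9) gives either $r_{k+1}=0$ or an admissible pair $(r_{k+1},d_{k+1})$. Moreover,*
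$$E_k-E_{k+1}=\frac{r_k^Td_k\,\bigl(r_k^Td_k+2e_k^TSd_k\bigr)}{d_k^TAd_k}.\tag{12}$$

*Proof.* The vector $d_{k+1}-r_{k+1}$ is a multiple of $d_k$, so (10) implies both equalities in (11). Since $e_{k+1}=e_k-\alpha_kd_k$ and $d_k^TAe_k=\alpha_kd_k^TAd_k$, expanding $e_{k+1}^TAe_{k+1}$ gives $E_k-E_{k+1}=\alpha_ke_k^TAd_k$. Finally, $e_k^TAd_k=r_k^Td_k+2e_k^TSd_k$. ∎

For $S=0$, formula (12) is the error identity of Hestenes and Stiefel [7].

## 3. Convergence Property

Put
$$K=\frac{\kappa+1}{2\sqrt\kappa},\qquad \delta=1-sK-3s^2 .$$

**Assumption 1.** The matrix $A$ belongs to $\mathcal A(\kappa,s)$, and $\delta>0$. The last condition is equivalent to
$$s<s_0(\kappa):=\frac{2}{K+\sqrt{K^2+12}}.$$

Substitution shows that $\delta>0$ whenever $s\le2\sqrt\kappa/(\kappa+13)$. Under Assumption 1 we define
$$\Theta=\Bigl(1+\frac{4\delta}{K^2+6}\Bigr)^{-1/4}<1.\tag{13}$$

Multiplying $A$ by a positive number changes neither $r_k$ nor $d_k$ in (9). We therefore take $\mu=1$ up to the end of Remark 1.

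Kantorovich's inequality states that $(v^THv)(v^TH^{-1}v)\le K^2\|v\|^4$. Applied to $v=H^{1/2}d$, it gives $\|Hd\|\,\|d\|\le K\,d^THd$, and hence
$$\max\{\|Ad\|,\|A^Td\|\}\,\|d\|\le(K+s)\,d^TAd .\tag{14}$$
The Cauchy–Schwarz inequality gives $E_k^2\le E_k\,r_k^TH^{-1}r_k$. Together with $\|r_k\|\le\|He_k\|+\|Se_k\|$, this yields
$$E_k\le\|r_k\|^2\le(\sqrt\kappa+s)^2E_k,\qquad E_k\,r_k^THr_k\le K^2\|r_k\|^4.\tag{15}$$
We write $\Delta_k=\alpha_k\|r_k\|^2$.

**Lemma 2.** *Suppose that Assumption 1 holds and $(r_k,d_k)$ is admissible. Then*
$$\|d_k\|\le(K+s)\|r_k\|,\qquad E_k-E_{k+1}\ge\delta\Delta_k .\tag{16}$$

*Proof.* We omit the index $k$. By (11), $d^TAd\le\|A^Td\|\,\|r\|$. Multiplying by $\|d\|$ and using (14) proves the first inequality.

Again by (11), $r^T(r-\alpha A^Td)=0$. Therefore
$$\|2r-\alpha A^Td\|=\alpha\|A^Td\|.\tag{17}$$
Define $g$ by $A^Tg=Sd$. Then $\|g\|^2\le g^THg=g^TSd$, so $\|g\|\le s\|d\|$. Since $A=A^T+2S$ and $d^TSd=0$, we also have $d^TAg=2d^TSg$. Consequently,
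$$2e^TSd=2r^Tg=(2r-\alpha A^Td)^Tg+2\alpha\,d^TSg .$$
Using (14), (17), and $\alpha\|d\|^2\le\alpha\,d^TAd=\|r\|^2$, we obtain
$$|2e^TSd|\le s\alpha\|A^Td\|\,\|d\|+2s^2\alpha\|d\|^2\le(sK+3s^2)\|r\|^2 .$$
The second inequality now follows from (12). ∎

The first inequality in (16) is a nonsymmetric counterpart of [10, Lemma 2.1]. Bounding $e^TSd$ directly by that inequality would lose a factor of two in the threshold, which (17) avoids. To obtain the right constant in the rate, we treat two steps together. The next lemma perturbs the classical formula for the Lanczos diagonal in terms of the conjugate gradient coefficients.

**Lemma 3.** *Suppose that Assumption 1 holds and that $(r_{k-1},d_{k-1})$ and $(r_k,d_k)$ are consecutive admissible pairs of (9). Then*
$$\Delta_{k-1}+\Delta_k\ge\frac{4E_k}{K^2+6}.\tag{18}$$

*Proof.* For $j\in\{k-1,k\}$, put $\omega_j=r_j^TSd_j/\|r_j\|^2$. Lemma 2 gives $|\omega_j|\le s(K+s)<1$. By (11),
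$$r_j^TAd_j=d_j^TAr_j+2r_j^TSd_j=\frac{\|r_j\|^4}{\Delta_j}+2\omega_j\|r_j\|^2 .$$
For $j=k-1$, this implies $r_k^Tr_{k-1}=-2\omega_{k-1}\Delta_{k-1}$. Hence
$$\alpha_{k-1}r_k^TAd_{k-1}=-\|r_k\|^2-2\omega_{k-1}\Delta_{k-1}.$$
Since $r_k=d_k-\beta_kd_{k-1}$ and $\alpha_{k-1}^2d_{k-1}^TAd_{k-1}=\Delta_{k-1}$, we find
$$\begin{aligned}
r_k^THr_k&=r_k^TAd_k+\frac{(r_k^TAd_{k-1})^2}{d_{k-1}^TAd_{k-1}}\\
&=\frac{\|r_k\|^4}{\Delta_k}+2\omega_k\|r_k\|^2+\frac{(\|r_k\|^2+2\omega_{k-1}\Delta_{k-1})^2}{\Delta_{k-1}}\\
&\ge\|r_k\|^4\Bigl(\frac1{\Delta_k}+\frac1{\Delta_{k-1}}\Bigr)-6\|r_k\|^2 .
\end{aligned}$$
Multiplying by $E_k/\|r_k\|^4$ and using (15) gives
$$E_k\Bigl(\frac1{\Delta_k}+\frac1{\Delta_{k-1}}\Bigr)\le K^2+6.$$
The inequality between the arithmetic and harmonic means now gives (18). ∎

**Theorem 1.** *Suppose that Assumption 1 holds. Then every run of (9) from an admissible pair, and in particular every run with $d_0=r_0$, satisfies*
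$$\|r_k\|\le(\sqrt\kappa+s)\,\Theta^{k-1}\|r_0\|,\qquad k\ge0.$$

*Proof.* By Lemmas 1 and 2, all pairs before termination are admissible and $\{E_k\}$ is nonincreasing. If $k\ge1$ and $r_k\ne0$, then Lemmas 2 and 3 give
$$E_{k-1}-E_{k+1}\ge\frac{4\delta E_k}{K^2+6}\ge\frac{4\delta E_{k+1}}{K^2+6}.$$
Thus $E_{k+1}\le\Theta^4E_{k-1}$, which is also true if $r_k=0$. It follows that $E_k\le\Theta^{2(k-1)}E_0$, and (15) completes the proof. ∎

**Remark 1.** Suppose that the conjugate term is dropped, so that $d_k=r_k$ for every $k$. Identity (12) still holds. For $s<1$, the bound $\|Se_k\|\le s\|He_k\|$ and (15) give
$$E_k-E_{k+1}=\alpha_k\bigl(\|He_k\|^2-\|Se_k\|^2\bigr)\ge\frac{1-s}{1+s}\,\alpha_k\|r_k\|^2\ge\frac{1-s}{1+s}\,\frac{E_k}{K^2}.$$
This simpler iteration therefore converges linearly for every $s<1$ and every $\kappa$.

We now return to Algorithm 1, including its line search.

**Theorem 2.** *Suppose that $F$ is continuously differentiable near a solution $x^*$ and that $A=J(x^*)$ satisfies Assumption 1. Suppose also that*
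$$\liminf_{k\to\infty}\eta_k^{1/k}>\Theta^2\quad\text{or}\quad\tau_{\min}>\Theta^2,\tag{19}$$
*and that $\alpha_{\min}$ is small enough and $\alpha_{\max}$ large enough, depending only on $A$, $\kappa$, $s$, and $t$. Then, for all $x_0$ sufficiently close to $x^*$, Algorithm 1 takes $x_{k+1}=x_k+\sigma_kd_k$ at every iteration, converges to $x^*$, and satisfies $\limsup_k\|F_k\|^{1/k}\le\Theta$.*

*Proof.* We first study the iteration $x_{k+1}=x_k+\sigma_kd_k$ without the line search. Put $P=K+s+1$ and $B=1+P+tP^2$. Writing $r=-F(x)$, call $(x,d)$ *regular* if
$$r\ne0,\qquad r^Td\ge c_0\|r\|^2,\qquad \|d\|\le B\|r\|.$$
The initial pair is regular. Near $x^*$, the norms $\|r\|$, $\|d\|$, and $\|x-x^*\|$ of a regular pair are comparable.

As $x\to x^*$, uniformly over regular pairs, the quantities in (4) and the difference $y=F(x+\sigma d)-F(x)$ satisfy
$$z=Ad+o(\|d\|),\qquad \sigma=\frac{r^Td}{d^TAd}+o(1),\qquad y=\sigma Ad+o(\|d\|).\tag{20}$$
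By (14) and (20), for $x$ close to $x^*$,
$$\frac{c_0}{2\kappa\mu B^2}\le\sigma\le\frac{2}{c_0\mu},\qquad \|y\|\,\|d\|\le P\,r^Td,\qquad \|F(x+\sigma d)\|\le(1+P)\|r\|.\tag{21}$$
We require $[\alpha_{\min},\alpha_{\max}]$ to contain this range of $\sigma$. The middle inequality in (21), together with (3) and (7), shows that the next pair is regular unless the solution has been reached.

Consider a run of (9) from a pair $(r_0,d_0)$ that satisfies the three regularity conditions. Its first step gives $\|r_1\|\le(1+P)\|r_0\|$. Lemma 1 and Theorem 1 then give $\|r_m\|\le D_0\Theta^m\|r_0\|$, with $D_0$ independent of the pair. Fix $\Theta_1\in(\Theta,1)$ and choose $m$ with $D_0\Theta^m<\Theta_1^m$.

We claim that $m$ nonlinear steps from any regular pair sufficiently close to $x^*$ multiply the residual norm by at most $\Theta_1^m$. Otherwise there are violating runs whose initial points tend to $x^*$. Divide the residuals and directions of each run by its initial residual norm, and pass to a subsequence along which the scaled initial pairs converge. By (20), the scaled residuals converge to those of a run of (9), up to and including the first zero residual of that run, if there is one. By (21), any later scaled residuals tend to zero. This contradicts the choice of $m$.

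The claim and (21) show that, for $x_0$ close to $x^*$, the iterates stay close to $x^*$ and
$$\|F_k\|\le D_1\Theta_1^k\|F_0\|,$$
where $D_1$ does not depend on $x_0$. Applying the claim to tails of the run, with $\Theta_1$ arbitrarily close to $\Theta$, gives the asserted convergence factor.

It remains to check (5). By (6), $Q_k\le(1-\tau_{\max})^{-1}$ and $Q_kC_k\ge\tau_{\min}^k\eta_0$ for $k\ge1$. Either condition in (19) therefore gives $\Theta_1\in(\Theta,1)$ and $D_2>0$, independent of $x_0$, such that $C_k+\eta_k\ge D_2\Theta_1^{2k}$. On the other hand,
$$f(x_{k+1})+\lambda_1\sigma_k^2\|d_k\|^4+\lambda_2\sigma_k^2f(x_k)=O\bigl(\Theta_1^{2k}\|F_0\|^2\bigr).$$
Thus every first trial point is accepted when $\|F_0\|$ is small. ∎

Condition (19) holds, for example, for $\eta_k=(1+k)^{-2}$. It fails for the values $\eta_k=2^{-k}\|F_0\|$ and $\tau_k=0.6$ used in the experiments of [1]. For those values we do not claim that the line search is inactive in general.

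## 4. Sharpness Results

We begin with two examples that can be solved exactly.

**Example 1 ($\kappa=1$).** Let $A=I+S$ with $\|S\|\le s$, where $0<s\le1$. Let $\phi$ be the angle between the vectors of an admissible pair $(r,d)$. Then $\cos\phi=\|r\|/\|d\|$ and
$$\|d\|^2=d^TAr\le\sqrt{1+s^2}\,\|d\|\,\|r\|,$$
so $\tan\phi\le s$. The vector $\alpha d$ is the orthogonal projection of $r$ onto the line through $d$. Hence the next residual satisfies
$$\|(r-\alpha d)-\alpha Sd\|\le(\sin\phi+s\cos\phi)\|r\|\le\frac{2s}{\sqrt{1+s^2}}\|r\|.$$

Conversely, let $A$ be multiplication by $1+is$ on $\mathbb C=\mathbb R^2$, and let $d_0=r_0$. Then $r_1=-isr_0$. For $k\ge1$, relations (10) and (11) give $d_k=(1+is)r_k$, and so
$$r_{k+1}=\frac{-2is}{1-is}\,r_k.$$
Therefore $R(1,s)=2s/\sqrt{1+s^2}$ for $0<s\le1$, and $s_*(1)=1/\sqrt3$.

Take $s=0.57$ and $\|F_0\|\le1$. With the experimental parameters of [1], the two penalty terms in (5) total at most $3\cdot10^{-4}f(x_k)$, so by (8) every secant step is accepted. DF-MLS then converges with factor about $0.990$, whereas the iteration of Remark 1 has factor $0.57$.

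**Example 2 (a rotating run).** This is a nonsymmetric analogue of the three-dimensional example in [8]. For $\kappa\ge4$, put
$$s=\frac{2\sqrt{\kappa-1}}{\kappa+2},\qquad \beta=\frac{\kappa}{\kappa+4},\qquad \alpha=\frac{2(1+\beta)}{\kappa},\qquad \psi=\arccos\Bigl(1-\frac2\kappa\Bigr).$$
On $\mathbb C\times\mathbb R=\mathbb R^3$, let $A=(1+is)\oplus\kappa$ and $Z=e^{-i\psi}\oplus(-1)$. Then $A\in\mathcal A(\kappa,s)$, the matrix $Z$ is orthogonal, and
$$\alpha A=(1+\beta)I-Z-\beta Z^T.$$
Since $-1<\beta\le\cos\psi$, there is a unit vector $d_0$ with $d_0^TZd_0=\beta$. The matrix $X=(Z+Z^T)/2$ satisfies $(X+I)(X-\cos\psi\,I)=0$, which gives $d_0^TZ^2d_0=1-4(1+\beta)/\kappa$.

For all integers $k$, set $d_k=Z^kd_0$ and $r_k=d_k-\beta d_{k-1}$. Then $r_{k+1}=r_k-\alpha Ad_k$, $r_{k+1}^Td_k=0$, and
$$\alpha\,d_{k+1}^TAd_k=(1+\beta)\Bigl(\beta-1+\frac{4\beta}{\kappa}\Bigr)=0 .$$
This is a run of (9) through admissible pairs with constant nonzero residual norm. Thus the bound $s_0(\kappa)$ in Theorem 1 is optimal up to a factor $1+O(1/\kappa)$.

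Example 2 does not have $d_0=r_0$, so it gives no information about $R(\kappa,s)$. To treat the standard start, we choose a matrix for which the iteration almost terminates after two steps. A small rank-one term then determines the direction of the remaining residual. We tune the parameters so that the directions are exactly periodic from then on.

For small $h>0$ and $c\ge0$, let
$$A_0=\begin{pmatrix}1&-2c&0\\0&1&0\\0&0&h^{-2}\end{pmatrix}.$$
Put $p(\varphi)=(\cos\varphi,\sin\varphi,0)^T$, $p^\perp(\varphi)=(-\sin\varphi,\cos\varphi,0)^T$, and $p_3=(0,0,1)^T$. Define $b=b(\varphi)>0$ by the first of the identities
$$b^2=p^TA_0p=1-c\sin2\varphi,\qquad (p^\perp)^TA_0p=2c\sin^2\varphi .\tag{22}$$
The vectors
$$U(\varphi,\gamma)=p+hb\gamma\,p_3,\qquad W(\varphi,\gamma,\nu)=p^\perp-hb\gamma\nu\,p+\nu\,p_3\tag{23}$$
are orthogonal. We say that $(d_{k-1},r_k)$ *has coordinates* $(\varphi,\gamma,\nu)$ if $d_{k-1}$ and $r_k$ are nonzero multiples of $U$ and $W$, respectively.

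**Lemma 4.** *Fix $M_1>0$. Suppose that $h$ is sufficiently small, $0\le c\le M_1h$, and $\|A-A_0\|\le M_1h^2$. Suppose that, in a run of (9) for $A$, the pair $(d_{k-1},r_k)$ has coordinates $(\varphi,\gamma,\nu)$ with $|\gamma|,|\nu|\in[1/2,2]$. Then $(d_k,r_{k+1})$ has coordinates*
$$\varphi'=\varphi-h\frac{1+\gamma^2}{\gamma\nu}+O(h^2),\qquad \gamma'=-\frac1\gamma+O(h^2),\qquad \nu'=-\frac1\nu+O(h^2),\tag{24}$$
*which depend continuously on all the data. Moreover,*
$$\frac{E_{k+1}}{E_k}=1-\frac{\chi(\chi-2c)}{1+\gamma^{-2}}+O(h^3),\qquad \chi=h\frac{(1+\gamma^2)(1+\nu^2)}{\gamma\nu}.\tag{25}$$
*The bound on $h$ and the implied constants depend only on $M_1$.*

*Proof.* By homogeneity we may assume that $r_k=W$. From (22) and (23),
$$U^TAU=b^2(1+\gamma^2)+O(h^2),\qquad W^TAU=\frac{b\gamma\nu}{h}+O(h).$$
Hence $d_k$ is a nonzero multiple of $V=U-\theta W$, where
$$\theta=\frac{U^TAU}{W^TAU}=hb\,\frac{1+\gamma^2}{\gamma\nu}+O(h^3).$$
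Explicitly,
$$V=(1+h\theta b\gamma\nu)\,p-\theta\,p^\perp+\Bigl(-\frac{hb}{\gamma}+O(h^3)\Bigr)p_3 .$$
Define
$$\varphi'=\varphi-\arctan\frac{\theta}{1+h\theta b\gamma\nu}.$$
Since $b=1+O(h)$, this gives the first formula in (24). Both $db/d\varphi$ and $\varphi'-\varphi$ are $O(h)$, so $b(\varphi')=b+O(h^2)$. It follows that $V=(1+O(h^2))\,U(\varphi',\gamma')$, with $\gamma'$ as in (24).

Next,
$$W^TV=-\theta\|W\|^2=-\theta(1+\nu^2)+O(h^3),\qquad V^TAV=b^2(1+\gamma^{-2})+O(h^2).\tag{26}$$
Thus $r_{k+1}=W+aAV$, where
$$a=-\frac{W^TV}{V^TAV}=\frac{h\gamma(1+\nu^2)}{b\nu}+O(h^3).$$
The third component of $r_{k+1}$ is
$$\nu-\frac{1+\nu^2}{\nu}+O(h^2)=-\frac1\nu+O(h^2).$$
Its component along $p^\perp(\varphi')$ is $1+O(h^2)$, because $p^\perp(\varphi')^TW=1+O(h^2)$ and, by (22), $p^\perp(\varphi')^TAV=O(h)$. Its component along $p(\varphi')$ is determined by $r_{k+1}^TV=0$. Therefore $r_{k+1}$ is a nonzero multiple of $W(\varphi',\gamma',\nu')$, with $\nu'$ as in (24). All these operations are continuous in the data.

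Finally, $e_k=A^{-1}W=p^\perp+O(h)$ and $SV=c\,p^\perp+O(h^2)$. Hence
$$E_k=1+O(h),\qquad e_k^TSV=c+O(h^2).$$
By (26), $W^TV=-\chi+O(h^2)$. The right side of (12) does not change when $d_k$ is replaced by $V$, and (25) follows. ∎

We shall use the Poincaré–Miranda theorem [17]. It states that a continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if, for each $i$, its $i$th component is negative on the lower $i$th face and positive on the upper $i$th face.

**Theorem 3.** *Fix $M>0$. For every sufficiently large $\kappa$ and every $s$ with $0<s\le M/\sqrt\kappa$, there are a $3\times3$ matrix $A\in\mathcal A(\kappa,s)$ and a vector $r_0$ such that the run of (9) with $d_0=r_0$ does not terminate and*
$$\lim_{k\to\infty}\|r_k\|^{1/k}=1-\frac4\kappa+\frac{2s}{\sqrt\kappa}+O(\kappa^{-3/2}).\tag{27}$$
*The lower bound on $\kappa$ and the implied constant depend only on $M$.*

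*Proof.* Let $q$ be a large odd integer with $q\le\frac\pi2\sqrt\kappa$, to be specified at the end. All implied constants, and the required size of $q$, depend only on $M$. We work in the box
$$|\xi_1|\le q^{-1/2},\qquad |\xi_2|\le q^{-1/2},\qquad \frac1q\le h\le\frac2q .\tag{28}$$
Put $c=s-2s^2$, $\gamma_0=\exp\xi_1$, and $\nu_0=\exp\xi_2$. Let $U_0=U(0,\gamma_0)$ and $W_0=W(0,\gamma_0,\nu_0)$. Define
$$r_0=(\gamma_0,0,-h)^T,\qquad v=(h,0,\gamma_0)^T,\qquad A=A_0+\tfrac12s^2W_0v^T .$$
For large $q$ we have $0\le c\le s\le2Mh$ and $\|A-A_0\|\le s^2$. Thus $A$ satisfies the hypotheses of Lemma 4.

*The first two steps.* The plane $\Pi$ spanned by the first and third coordinate axes is invariant under $A_0$, and $A_0$ is symmetric positive definite on it. Since $v^Tr_0=0$, we have $Ar_0=A_0r_0$. Hence $r_1$ and $d_1$ are the same for $A$ as for $A_0$, and they lie in $\Pi$. They are nonzero because $r_0$ is not an eigenvector.

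Both $d_1$ and $U_0$ lie in $\Pi$ and are orthogonal to $A_0r_0$, so they are parallel. In particular, $d_1^TW_0=0$, and $\alpha_1$ is also the same for the two matrices.

Both $r_1$ and $A_0d_1$ lie in $\Pi$ and are orthogonal to $r_0$. Thus $r_1-\alpha_1A_0d_1$ is a multiple of $r_1$ that is orthogonal to $d_1$, and it must vanish. Consequently,
$$r_2=-\tfrac12s^2\alpha_1(v^Td_1)\,W_0 .\tag{29}$$
This vector is nonzero because $v^TU_0=h(1+\gamma_0^2)\ne0$. Therefore $(d_1,r_2)$ has coordinates $(0,\gamma_0,\nu_0)$.

*Closing the orbit.* Apply Lemma 4 repeatedly, and let $(\varphi_j,\gamma_j,\nu_j)$ be the coordinates of $(d_{j+1},r_{j+2})$. Each step reverses the signs of $\log|\gamma_j|$ and $\log|\nu_j|$, up to an error $O(q^{-2})$. By induction, the lemma remains applicable for $q$ steps. For $0\le j\le q$, the numbers $\gamma_j$ and $\nu_j$ have sign $(-1)^j$, and
$$\log|\gamma_j|=(-1)^j\xi_1+O(q^{-1}),\qquad \log|\nu_j|=(-1)^j\xi_2+O(q^{-1}).\tag{30}$$
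Since $q$ is odd, (24) and (30) give
$$\begin{aligned}
\xi_1-\log|\gamma_q|&=2\xi_1+O(q^{-1}),\\
\xi_2-\log|\nu_q|&=2\xi_2+O(q^{-1}),\\
-\varphi_q-\pi&=2qh-\pi+O\bigl(|\xi_1|+|\xi_2|+q^{-1}\bigr).
\end{aligned}$$
The three left sides are continuous on the box (28). As $2<\pi<4$, they satisfy the sign conditions of the Poincaré–Miranda theorem for large $q$. Fix a common zero. At this point,
$$\xi_1=O(q^{-1}),\qquad \xi_2=O(q^{-1}),\qquad h^{-1}=\frac{2q}{\pi}+O(1),\tag{31}$$
and $(\varphi_q,\gamma_q,\nu_q)=(-\pi,-\gamma_0,-\nu_0)$.

The vectors (23) with these coordinates are $-U_0$ and $-W_0$. Hence $d_{q+1}$ is parallel to $d_1$, and $r_{q+2}=\Lambda r_2$ for some $\Lambda\ne0$. In (9), the pair $(d_k,r_{k+1})$ depends on $d_{k-1}$ only through the line it spans. It is multiplied by $\Lambda$ when $r_k$ is. Therefore
$$r_{k+q}=\Lambda r_k\qquad\text{for all }k\ge2.$$

*The convergence factor.* By (25), (30), and (31), for $2\le k\le q+1$,
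$$\frac{E_{k+1}}{E_k}=1-8h^2+4ch+O(q^{-3}).$$
The product of these $q$ ratios is $\Lambda^2$. Thus
$$\lim_{k\to\infty}\|r_k\|^{1/k}=|\Lambda|^{1/q}=1-4h^2+2ch+O(q^{-3}).\tag{32}$$

*The choice of $q$.* The symmetric part of $A_0$ has eigenvalues $1-c$, $1+c$, and $h^{-2}$. Its skew part has norm $c$. Since $\|A-A_0\|\le s^2$, the parts of $A$ satisfy
$$\mu\ge1-s,\qquad \|S\|\le s(1-s)\le s\mu,\qquad \lambda_{\max}(H)\le h^{-2}+s^2 .$$
By (31) and $s=O(q^{-1})$, there is a constant $D>0$, depending only on $M$, such that
$$\sqrt{\lambda_{\max}(H)/\mu}\le\frac{2q}{\pi}+D.$$
Take $q$ to be the largest odd integer not exceeding $\frac\pi2(\sqrt\kappa-D)$. Then $A\in\mathcal A(\kappa,s)$. Moreover, $h=\kappa^{-1/2}+O(\kappa^{-1})$ and $c=s+O(\kappa^{-1})$, so (32) becomes (27). ∎

**Corollary 1.** *Both formulas in (2) hold as $\kappa\to\infty$. The second holds uniformly for $0<s<s_0(\kappa)$.*

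*Proof.* For $0<s<s_0(\kappa)$, we have $s<2/\sqrt\kappa$, $\delta=1-s\sqrt\kappa/2+O(\kappa^{-1})$, and $K^2+6=\kappa/4+O(1)$. By (13),
$$\Theta=1-\frac4\kappa+\frac{2s}{\sqrt\kappa}+O(\kappa^{-2}).$$
Theorem 1 gives $R(\kappa,s)\le\Theta$, and Theorem 3 gives the matching lower bound.

Theorem 1 also gives $s_*(\kappa)\ge s_0(\kappa)=2/\sqrt\kappa+O(\kappa^{-3/2})$. For the reverse inequality, apply Theorem 3 with $M=3$ and $s=2/\sqrt\kappa+c_1/\kappa$. If the absolute constant $c_1$ is large enough, the limit in (27) exceeds one for all large $\kappa$. Since $R$ is nondecreasing in $s$, we obtain $s_*(\kappa)\le2/\sqrt\kappa+c_1/\kappa$. ∎

**Corollary 2.** *Let $\kappa$ be sufficiently large, and let $c_1$ be as above.*

*(i) If $0<s<s_0(\kappa)$, there is a linear system with a $3\times3$ matrix in $\mathcal A(\kappa,s)$ on which Algorithm 1, with parameters as in Theorem 2, has convergence factor (27) from some initial points arbitrarily close to the solution.*

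*(ii) If $s\ge2/\sqrt\kappa+c_1/\kappa$, there is such a system with initial points arbitrarily close to the solution from which Algorithm 1, whatever its parameters, must eventually reject or alter a secant step.*

*Proof.* Take $A$ and $r_0$ from Theorem 3, using $s=2/\sqrt\kappa+c_1/\kappa$ in case (ii). Choose $x_0$ so that $-F_0$ is a small nonzero multiple of $r_0$. In case (i), Theorem 2 shows that the algorithm follows (9). In case (ii), following (9) forever would give unbounded residuals, contrary to (8). ∎

## 5. Conclusion

On linear systems, the Liu–Storey iteration with secant steps is guaranteed to converge linearly for skew parts of norm up to $(2+o(1))\mu/\sqrt\kappa$, and the constant $2$ cannot be improved. The same step rule without the conjugate term tolerates every skew part of norm less than $\mu$. For $0<s<s_0(\kappa)$, the worst convergence factor is determined up to $O(\kappa^{-3/2})$. Under the parameter conditions of Theorem 2, it is also the worst local factor of DF-MLS on nonlinear systems, to the same accuracy.

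These are worst-case results in exact arithmetic. The initial points in Theorem 3 are special, and by (29) the residual falls sharply at the second step before the slow or divergent phase begins. We have not shown that, for large $\kappa$, divergence near the threshold occurs on an open set of initial points. The exact value of $s_*(\kappa)$ for fixed $\kappa>1$ also remains open.
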